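# EXACT PARAMETRIC CORRELATIONS AT THE HARD EDGE OF THE LAGUERRE ENSEMBLE FOR ARBITRARY β

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the hard-edge limit of the parametric two-point function in the stationary Brownian motion model of the Laguerre ensemble. The result holds for every Dyson index $\beta>0$, every normalizable Laguerre weight and every nonzero perturbation, with convergence against continuous test functions. It is a spectral integral whose form factors are equilibrium averages. For rational $\beta=2p/q$ it reduces to a $(p+q)$-fold integral, and we evaluate the form factors through Bessel functions of matrix argument. This solves the orthogonal and symplectic cases and contains the known unitary formula. We also obtain the large-perturbation tail of the conductance correlator of the model at arbitrary level density.

PACS numbers: 05.40.-a, 02.10.Yn, 73.23.-b

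&nbsp;

Dyson's Brownian motion model [1] describes how the levels of a complex quantum system move when an external parameter is varied. In the bulk of the spectrum its two-point function is known exactly for the three symmetry classes $\beta=1,2,4$, through the work of Simons, Lee and Altshuler [2]. Ha, and Lesage, Pasquier and Serban [3], used Jack polynomials to reach rational $\beta$, where the density excites finitely many quasiparticles and quasiholes. At the soft edge, Gorin, Xu and Zhang [4] have obtained multi-time Laplace transforms for general $\beta$.

Less is known at the hard edge, which governs nearly open transmission channels and the lowest levels of chiral systems. Macêdo [5] computed the parametric two-point function of the Laguerre ensemble for $\beta=2$, and treated $\beta=1,4$ in a hydrodynamic approximation. Later work gave all multi-time correlations of the $\beta=2$ dynamics, including its relaxation from orthogonal and symplectic initial data [6], and constructed the associated line ensemble [7]. These results rest on free fermions. For $\beta\ne2$, boundary conformal field theory predicts the asymptotic exponents [8]. The *static* hard-edge limit was constructed for all $\beta$ by Ramírez and Rider [9]; see [10] for a recent review. We know of no exact formula in the literature for the hard-edge parametric two-point function of the dynamics with finite $\beta\neq2$.

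In this letter we derive one for every $\beta>0$. The bulk calculation does not carry over directly, because without translation invariance the matrix elements of the density are no longer simple products. Our main observation is that each matrix element is a product multiplied by the equilibrium average of a normalized Jack polynomial in the reflection eigenvalues. This average lies between 0 and 1, which lets us control the sum over all excited states.

The model is that of Ref. 5. The levels $x_1,\dots,x_N>0$ have the equilibrium distribution

$$P_0\propto\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_i x_i^{\beta\alpha+1}e^{-\beta cx_i^2/2},\qquad \alpha>-2/\beta. \tag{1}$$

They evolve in the fictitious time $\delta u^2$, with zero flux at the boundaries, according to

$$\beta\gamma\,\frac{\partial P}{\partial(\delta u^2)}=\sum_i\frac{\partial}{\partial x_i}\Big(P_0\frac{\partial}{\partial x_i}\frac{P}{P_0}\Big). \tag{2}$$

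Let $S(x,x',\delta u)$ be the stationary covariance of the level densities at $x$ and $x'$, at times separated by $\delta u^2$. The hard-edge limit is $N\to\infty$ with $4Nc=\pi^2\rho_0^2$ fixed. We set

$$\theta=\frac\beta2,\qquad \nu=\alpha-1+\frac2\beta>-1,\qquad \xi=\Big(\frac{\pi\rho_0x}{2}\Big)^2,\qquad t=\frac{\pi^2\rho_0^2\,\delta u^2}{2\gamma}. \tag{3}$$

For $\beta=2$ the result of Ref. 5 reads

$$S=\pi^4\rho_0^4xx'\int_0^1\!ds\int_1^\infty\!ds'\,ss'e^{-t(s'^2-s^2)}\prod_{y=x,x'}J_\alpha(\pi\rho_0ys)J_\alpha(\pi\rho_0ys'). \tag{4}$$

We work with $S_N(f,h;t)=\iint S(x,x',\delta u)f(\xi)h(\xi')\,dx\,dx'$. The test functions belong to the space $\mathcal B$ of functions $f$ such that $(1+\xi)f(\xi)$ is continuous on $[0,\infty]$, with norm $\|f\|=\sup(1+\xi)|f|$. An example is $r_\zeta(\xi)=1/(\zeta+\xi)$ with $\zeta>0$. Brackets $\langle\cdot\rangle_N$ denote averages over (1). For all $\beta>0$ and $\nu>-1$, any fixed number of the smallest $\xi_i$ converge jointly in law to the first points of a process $0<\xi_1<\xi_2<\cdots$ [9]. Averages over this process are written $\langle\cdot\rangle$.

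Some notation for partitions is needed [11]. The box $\square=(i,j)$ of a partition $\kappa$, with conjugate $\kappa'$, has content $\chi(\square)=j-1-\theta(i-1)$. Put

$$[z]_\kappa=\prod_{\square\in\kappa}(z+\chi(\square)),\qquad \chi_\kappa=\prod_{\square\in\kappa,\ \square\ne(1,1)}\chi(\square).$$

Let $H_\kappa$ and $H'_\kappa$ be the products over the boxes of $\kappa_i-j+\theta(\kappa_j'-i)+1$ and of $\kappa_i-j+\theta(\kappa'_j-i)+\theta$, respectively. The Jack polynomials $P_\kappa$, with Macdonald's parameter $1/\theta$, have nonnegative coefficients. With $Q_\kappa=P_\kappa H'_\kappa/H_\kappa$ they satisfy

$$P_\kappa(1^N)=\frac{[\theta N]_\kappa}{H'_\kappa},\qquad\sum_\kappa P_\kappa(x)Q_\kappa(y)=\prod_{i,j}(1-x_iy_j)^{-\theta}. \tag{6}$$

In the limit, excitations are labelled by $\omega=(a,b,E)$, where $a_1\ge a_2\ge\dots\ge0$, $b_1\ge b_2\ge\dots\ge0$ and $e_0=E-\sum a_m-\sum b_j\ge0$. This set carries the product topology. We identify $\kappa$ with the point $a_m=(\kappa_m-m+\frac12)_+$, $b_j=(\kappa_j'-j+\frac12)_+$, $E=|\kappa|$. The weights

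$$M_n(\kappa)=\frac{\theta n\,\chi_\kappa^2}{H_\kappa H'_\kappa},\qquad|\kappa|=n\geq1, \tag{7}$$

are the limit $z,z'\to0$ of the $z$-measures. They therefore form a coherent system of probability measures [12, Props. 1.1 and 1.5]. By the Kerov–Okounkov–Olshanski theorem [12, Thms. 1.6 and 1.8], the law of $\kappa/n$ converges weakly to a probability measure $M$ on $\{E=1\}$, determined by

$$M_n(\kappa)=\int\frac{n!\,P_\kappa(\omega)}{H_\kappa}\,M(d\omega). \tag{8}$$

Here $P_\kappa(\omega)$ is defined by giving the first power sum the value 1 and the $k$-th, $k\geq2$, the value $\sum a_m^k+(-\theta)^{k-1}\sum b_j^k$. For each $\omega$ the integrand is a probability distribution on partitions of $n$.

Let $\widetilde M$ be the image of $(\theta E)^{-1}dE\,M(d\omega_0)$ under $\omega=E\omega_0$. On the set $b_1<1$ define

$$\begin{gathered}\phi_\omega(z)=e^{-e_0(1-z)}\frac{\prod_j(1-b_j(1-z))}{\prod_m(1+a_m(1-z)/\theta)^\theta},\\ \Lambda(d\omega)=\phi_\omega(0)^\nu\,\widetilde M(d\omega),\qquad \Phi_\omega(\zeta)=\Big\langle\prod_{i\geq1}\phi_\omega\Big(\frac{\xi_i}{\zeta+\xi_i}\Big)\Big\rangle .\end{gathered} \tag{9}$$

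**Theorem 1.** *Let $\beta>0$ and $\alpha>-2/\beta$. There is a unique bounded linear map $f\mapsto\hat f$ from $\mathcal B$ to $L^2(\Lambda)$ with $\hat r_\zeta(\omega)=-\Phi_\omega'(\zeta)$ for all $\zeta>0$. For $f,h\in\mathcal B$ and $t>0$,*

$$\lim_{N\to\infty}S_N(f,h;t)=\int\Lambda(d\omega)\,e^{-tE}\,\hat f(\omega)\,\hat h(\omega). \tag{10}$$

For rational $\beta$ both $\Lambda$ and $\Phi_\omega$ can be evaluated. In $n$ variables with coupling $k$, let $\sigma_{jl}$ exchange $x_j$ and $x_l$, with $\sigma_{jj}=1$. The Dunkl and Cherednik operators [13] are

$$T_j=\partial_j+k\sum_{l\ne j}\frac{1-\sigma_{jl}}{x_j-x_l},\qquad X_j=x_jT_j,\qquad Y_j=X_j+k\sum_{l>j}\sigma_{jl}. \tag{11}$$

The $Y_j$ commute, and symmetric polynomials in them commute with permutations.

Let $\theta=p/q$ in lowest terms. We use unprimed operators for variables $u_1,\dots,u_p$ with $k=1/\theta$, and primed operators for variables $v_1,\dots,v_q$ with $k=\theta$. Write $\Delta$ for the modulus of the Vandermonde product, and $B_n(x,y)=\sum_\mu P_\mu(x)Q_\mu(y)/[\theta n]_\mu$ for $x,y\in\mathbb C^n$. The two Bessel functions of matrix argument that we need are

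$$\begin{aligned}A(u)&=\sum_\mu\frac{P_\mu(u)}{H_\mu\,[\nu+1+(p-1)/\theta]_\mu},\\ K_\eta(v)&=\int_{(0,\infty)^q}B_q(-\theta^2v,y)\,\Delta(y)^{2\theta}\prod_my_m^{-\eta-1-\theta(q-1)}e^{-1/y_m}\,dy .\end{aligned} \tag{12}$$

In the entire series $A$, and only there, $P_\mu$, $H_\mu$ and $[\,\cdot\,]_\mu$ are formed with $1/\theta$ in place of $\theta$.

**Theorem 2.** *Let $\beta=2p/q$ with $p,q$ coprime, and let $\alpha>-2/\beta$. In the coordinates $u_j=1-b_j$, $v_m=1+a_m/\theta$, the measure $\Lambda$ lives on $0<u_1<\dots<u_p<1<v_q<\dots<v_1$, with $E=\theta\sum v_m-\sum u_j$, and*

$$\Lambda=c_{pq}\frac{\Delta(u)^{2/\theta}\Delta(v)^{2\theta}}{\prod_{j,m}(v_m-u_j)^2}\prod_ju_j^\nu(1-u_j)^{1/\theta-1}\prod_mv_m^{-\theta\nu}(v_m-1)^{\theta-1}\,du\,dv . \tag{13}$$

*With $R$ the rectangle of $q$ rows and $p$ columns, the constant is*

$$c_{pq}=\frac{\chi_R^2}{\theta^{pq}}\prod_{m=1}^q\frac{\Gamma(\theta)}{\Gamma(m\theta)^2}\prod_{j=1}^p\frac{\Gamma(1/\theta)}{\Gamma(j/\theta)^2}.$$

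*Moreover $\Phi_\omega(\zeta)=\Psi(\zeta u,\zeta v)$, where*

$$\Psi(u,v)=\frac1{K_{\theta\nu+p}(0)}\prod_{j=1}^p\prod_{m=1}^q(\theta Y_j-Y'_m+\theta\nu)\;A(u)K_{\theta\nu}(v). \tag{14}$$

*The function $\Phi_\omega$ continues analytically along every path avoiding $\zeta=0$. With $F(\xi;u,v)=\pi^{-1}\,\mathrm{Im}\,\Phi_\omega'(-\xi+i0)$, the hard-edge limit for $\delta u\ne0$ is*

$$S(x,x',\delta u)=\frac{\pi^4\rho_0^4\,xx'}{4}\int\Lambda(du\,dv)\,e^{-tE}F(\xi;u,v)F(\xi';u,v), \tag{15}$$

*in the sense that (10) holds with $\hat f=\int fF\,d\xi$ for all continuous $f$ of compact support in $(0,\infty)$.*

Apart from the factors $u_j^\nu v_m^{-\theta\nu}$, the weight (13) has the quasiparticle structure familiar from the bulk [3]. For even $\beta$ we have $q=1$, and (12) equals $2(\theta^2v)^{\eta/2}$ times the Macdonald function of order $\eta$ at $2\theta\sqrt v$. Its continuation to the negative axis gives

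$$F=\frac{1}{\Gamma(\theta\nu+\theta)}\frac{\partial}{\partial\xi}\prod_{j=1}^{\theta}(\theta Y_j-v\partial_v+\theta\nu)\Big[A(-\xi u)(\theta^2\xi v)^{\theta\nu/2}J_{\theta\nu}(2\theta\sqrt{\xi v})\Big]. \tag{16}$$

At $\beta=2$ Bessel's equation reduces this to $F=(v-u)(v/u)^{\nu/2}J_\nu(2\sqrt{\xi u})J_\nu(2\sqrt{\xi v})$, while $\Lambda=(u/v)^\nu(v-u)^{-2}du\,dv$. Thus (15) becomes (4), with $u=s^2$ and $v=s'^2$.

The orthogonal class has $(p,q)=(1,2)$, $\nu=\alpha+1$ and $c_{pq}=1$. The symplectic class has $(p,q)=(2,1)$, $\nu=\alpha-\frac12$ and $c_{pq}=\frac14$. In both cases (15) runs over three variables. The operator product in (14) is $\Sigma_v(\frac12u\partial_u+\frac\nu2)$ for $\beta=1$ and $4\Sigma_u(\frac12v\partial_v-\nu)$ for $\beta=4$, where

$$\Sigma_x(z)=(x_1\partial_1-z)(x_2\partial_2-z)-\frac z2-\frac{x_1x_2}{2(x_1-x_2)}(\partial_1-\partial_2).$$

We begin the proofs with an exact formula at finite $N$. In the variables $\lambda_i=\theta\xi_i/N$ the equilibrium weight is $\Delta(\lambda)^{2\theta}\prod\lambda_i^{\theta\alpha}e^{-\lambda_i}$. Under (2), observables evolve by $e^{tL/N}$, where $L$ is the closure, from symmetric polynomials, of

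$$\sum_i\big[\lambda_i\partial_i^2+(\theta\alpha+1-\lambda_i)\partial_i\big]+2\theta\sum_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}\partial_i .$$

Put $\widetilde P_\kappa=P_\kappa/P_\kappa(1^N)$, and define binomial coefficients by $\widetilde P_\mu(1+x)=\sum_\kappa\binom\mu\kappa\widetilde P_\kappa(x)$. They do not depend on $N$, and $\binom\mu\kappa$ is a symmetric polynomial in the numbers $\mu_i+\theta(N-i)$ [14]. The generalized Laguerre polynomials $\ell_\kappa$, for $\kappa$ with at most $N$ rows, form an orthogonal basis of the symmetric square-integrable functions. They satisfy [15]

$$\ell_\kappa=\sum_\mu\binom\kappa\mu\frac{(-1)^{|\mu|}\widetilde P_\mu(\lambda)}{[\theta(N+\nu)]_\mu},\qquad L\ell_\kappa=-|\kappa|\ell_\kappa,\qquad\langle\ell_\kappa^2\rangle_N=\frac{H_\kappa H'_\kappa}{[\theta N]_\kappa[\theta(N+\nu)]_\kappa}. \tag{17}$$

Take (11) with $n=N$ and $k=\theta$. A symmetric polynomial in the $Y_i$ acts on $P_\mu$ by evaluation at $\mu_i+\theta(N-i)$ [13]. Hence there is such a polynomial $\mathcal D_\kappa$ with $\mathcal D_\kappa P_\mu=\binom\mu\kappa P_\mu$, and it commutes with dilations. We claim the Rodrigues-type formula

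$$O=\sum_\kappa(-1)^{|\kappa|}\langle\mathcal D_\kappa O\rangle_N\,\ell_\kappa \tag{18}$$

for every symmetric $O$ that is smooth on $[0,\infty)^N$ with polynomially bounded derivatives.

Since $x\mapsto1-x$ is an involution, the first equation in (17) inverts to $\widetilde P_\mu=[\theta(N+\nu)]_\mu\sum_\kappa(-1)^{|\kappa|}\binom\mu\kappa\ell_\kappa$. In particular $\langle\widetilde P_\mu\rangle_N=[\theta(N+\nu)]_\mu$, and (18) holds for polynomials. Next, for any polynomial $h$ and any $O$ of the stated regularity, symmetric or not, the skew-symmetry of $T_i$ with respect to $\Delta^{2\theta}$ gives

$$\langle hX_iO\rangle_N=-\big\langle O\,[T_i(\lambda_ih)+(\theta\alpha-\lambda_i)h]\big\rangle_N .$$

There is no boundary term because $\theta\alpha>-1$. Iterating and symmetrizing, we get $\langle\mathcal D_\kappa O\rangle_N=\langle h_\kappa O\rangle_N$ for symmetric $O$, with a fixed symmetric polynomial $h_\kappa$. The polynomial case forces $h_\kappa=(-1)^{|\kappa|}\ell_\kappa/\langle\ell_\kappa^2\rangle_N$, which proves (18).

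To apply (18), replace $y$ in the Cauchy identity (6) by $(1+y_1,\dots,1+y_n)$, and use $1-x(1+y)=(1-x)(1-yx/(1-x))$. Comparing coefficients of $P_\kappa(y)$ gives, for $s=\theta n$,

$$\mathcal D_\kappa\prod_i(1-x_i)^{-s}=\frac{[s]_\kappa}{H_\kappa}P_\kappa\Big(\frac{x}{1-x}\Big)\prod_i(1-x_i)^{-s}.$$

The Taylor coefficients of both sides are polynomials in $s$, so this holds for all $s$. By analyticity it holds throughout $\mathrm{Re}\,x_i<1$. Differentiate at $s=0$, put $x_i=-\xi_i/\zeta$ with $\zeta>0$, and use (18). The result is the identity on which everything else rests:

$$\begin{gathered}\sum_i\ln(\zeta+\xi_i)=\text{const}-\sum_{\kappa\ne\emptyset}\frac{\chi_\kappa P_\kappa(1^N)}{H_\kappa}\,\Phi_\kappa(\zeta)\,\ell_\kappa,\\ \Phi_\kappa(\zeta)=\Big\langle\widetilde P_\kappa\Big(\frac{\xi_1}{\zeta+\xi_1},\dots,\frac{\xi_N}{\zeta+\xi_N}\Big)\Big\rangle_N .\end{gathered} \tag{19}$$

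Differentiating the coefficients in $\zeta$ and using (7) and (17), we obtain for all $t\ge0$

$$S_N(r_\zeta,r_{\zeta'};t)=\sum_{n\ge1}\frac{e^{-tn/N}}{\theta n}\sum_{|\kappa|=n}M_n(\kappa)\,W_\kappa(\nu)\,\Phi'_\kappa(\zeta)\Phi'_\kappa(\zeta'), \tag{20}$$

where $W_\kappa(\nu)=[\theta N]_\kappa/[\theta(N+\nu)]_\kappa$. Terms with more than $N$ rows are zero.

The limit of (20) requires two equilibrium estimates. Below, $C$ denotes constants independent of $N$. Let $g(w)=\sum_i(w+\xi_i)^{-1}$ for $w>0$. Integration by parts along the vector field $\xi_i/(w+\xi_i)$ gives the loop equation

$$\Big\langle\Big[\theta wg^2-(1-\theta)wg'+\theta\Big(\alpha+\frac wN\Big)g-\theta\Big]O+\sum_i\frac{\xi_i}{w+\xi_i}\frac{\partial O}{\partial\xi_i}\Big\rangle_N=0. \tag{21}$$

Take $O=1$. Since $0\le-g'\le g^2$ and $\theta\alpha>-1$, we get $\min(1,\theta)\,w\langle g^2\rangle_N\le\theta+\langle g\rangle_N$. Hence

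$$\langle g(w)^2\rangle_N\le C/w\qquad(w\ge1). \tag{22}$$

Now order the levels. If $\xi_r\le w$ then $g(w)\ge r/2w$, and otherwise $\sum_{i>r}(1+\xi_i)^{-1}\le2g(w)$. By (22) these tails tend to zero in probability as $r\to\infty$, uniformly in $N$. Together with [9], this shows that the sequence $((1+\xi_i)^{-1})_i$ converges in law in $\ell^1$. By Skorokhod's theorem we may assume almost sure $\ell^1$ convergence when computing equilibrium averages.

We can now pass to the limit. Consider first a sequence of partitions with at most $N$ rows such that $\kappa/N\to\omega\neq0$. Okounkov and Olshanski [16, Thm. 1.1] proved that, for fixed $r$,

$$\widetilde P_\kappa(z_1,\dots,z_r,1,\dots,1)\to\prod_{i\le r}\phi_\omega(z_i)$$

uniformly on the torus. By the maximum principle the same holds on the closed unit polydisc. There, positivity of the coefficients and Euler's identity give $|\widetilde P_\kappa|\le1$ and $|\partial_i\widetilde P_\kappa|\le|\kappa|/N$. So the $\widetilde P_\kappa$ are uniformly Lipschitz in the $\ell^1$ norm, and bounded convergence yields $\Phi_\kappa\to\Phi_\omega$ for $\mathrm{Re}\,\zeta>0$. All these functions are analytic and bounded by 1 in that half-plane, so the derivatives converge as well. For $\zeta>0$ we also have

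$$|\Phi'_\kappa(\zeta)|\le\frac{|\kappa|}N\langle g(\zeta)\rangle_N,\qquad 0<-\Phi'_\omega(\zeta)\le E\langle g(\zeta)\rangle . \tag{23}$$

The strict inequality holds because $\phi_\omega$ and $\phi'_\omega$ are positive on $(0,1)$. These statements include the case $b_1=1$, with $\Phi_\omega$ still given by (9).

If $b_1<1$, then

$$\ln W_\kappa(\nu)=-\frac\nu N\sum_{\square\in\kappa}\Big(1+\frac{\chi(\square)}{\theta N}\Big)^{-1}+O(1/N).$$

In the limit, row $m$ contributes $-\theta\nu\ln(1+a_m/\theta)$ and column $j$ contributes $\nu\ln(1-b_j)$. Boxes outside the first $r$ rows and columns have $|\chi|\le C|\kappa|/r$, so as $r\to\infty$ they contribute $-\nu e_0$. Therefore $W_\kappa(\nu)\to\phi_\omega(0)^\nu$.

On the compact set $\epsilon\le E\le1/\epsilon$, the measures $\widetilde M_N=\sum_n(\theta n)^{-1}\sum_{|\kappa|=n} M_n(\kappa)\delta_{\kappa/N}$ converge weakly to $\widetilde M$. The set $b_1=1$ is $\widetilde M$-null, since it meets each ray at most once. We have shown that the summand of (20) converges along every sequence $\kappa/N\to\omega$ with $b_1<1$, and it eventually vanishes if $b_1>1$. This part of (20) thus converges to the corresponding part of (10), provided $W_\kappa(\nu)$ is uniformly integrable.

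For $\nu\ge0$ this is clear, as $W_\kappa\le1$. For $\nu<0$ choose $s>1$ with $s\nu>-1$. Bernoulli's inequality, applied box by box, gives $W_\kappa(\nu)^s\le W_\kappa(s\nu)$. Now use (20) at $t=0$ and $\zeta=\zeta'=1$, in the ensemble with parameter $s\nu$. Its left side is bounded by (22). By compactness and the strict inequality in (23), $|\Phi_\kappa'(1)|$ is bounded below for $\epsilon\le|\kappa|/N\le1/\epsilon$ and large $N$. Hence $\int W_\kappa(\nu)^s\,d\widetilde M_N$ is bounded on this set, as required.

The remaining terms are uniformly small. For $|\kappa|\le N/2$ we have $W_\kappa\le C$, so by (23) the terms with $n<\epsilon N$ contribute $O(\epsilon^2)$. The terms with $n>N/\epsilon$ contribute $O(e^{-t/\epsilon})$, by the Cauchy–Schwarz inequality and (20) at $t=0$. The same bounds pass to the limiting integral. This proves (10) on the linear span of the $r_\zeta$, $\zeta>0$.

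That span is dense in $\mathcal B$ by the Weierstrass theorem, since its closure contains every $(1+\xi)^{-k}$, $k\ge1$. By (22), $|S_N(f,h;t)|\le C\|f\|\|h\|$ uniformly in $N$ and $t$. Taking $h=\bar f$ in (10) and letting $t\downarrow0$ gives $\int|\hat f|^2d\Lambda\le C\|f\|^2$ on the span. Both sides of (10) therefore extend by continuity, and Theorem 1 is proved.

We turn to $\theta=p/q$, and first compute the measure. The box $(q+1,p+1)$ has content zero. So $M_n$ is supported on diagrams inside the hook formed by the first $q$ rows and the first $p$ columns, and $M$ is supported on $a_{q+1}=b_{p+1}=e_0=0$. All boxes of this hook except $(1,1)$ have nonzero content.

We must exclude mass on the faces $a_q=0$ and $b_p=0$. By coherence [12, Prop. 1.5], the $M_n$ are the marginals of a Markov chain which adds a box $\square$ to $\kappa$ with probability

$$\frac{\chi(\square)^2}{n}\,\frac{H'_\kappa}{H'_{\kappa+\square}}\,\varkappa(\kappa,\kappa+\square),$$

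where $\varkappa$ is the Pieri coefficient. For a fixed addable box, the last two factors are products of a fixed number of hook ratios, each bounded below. The probability is then at least $\epsilon_\square/n$, with $\epsilon_\square>0$ if $\chi(\square)\neq0$. Since $\sum1/n$ diverges, every box of the hook is eventually added, almost surely. Thus the $M_n$-probability of containing both $(q,p+1)$ and $(q+1,p)$ tends to 1. By the branching rule, $P_\kappa(\omega)$ vanishes for such $\kappa$ when $\omega$ lies on either face. Equation (8) now shows that both faces are $M$-null.

For $\kappa\supset R$, put $r_m=\kappa_m-p$ for $m\le q$ and $s_j=\kappa_j'-q$ for $j\le p$. Splitting the diagram into $R$, the part to its right and the part below it gives

$$\frac{\chi_\kappa^2}{H_\kappa H'_\kappa}=\frac{\chi_R^2\,Z_q(r;\theta)\,Z_p(s;1/\theta)}{\prod_{j,m}(r_m+\theta s_j+O(1))^2}.$$

Here $Z_q(r;\theta)=[\theta q]_r^2/H_rH'_r$. With $l_m=r_m+\theta(q-m)$ and $d=l_m-l_{m'}$, it equals

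$$Z_q(r;\theta)=\prod_{m<m'}\frac{\Gamma(d+1)\Gamma(d+\theta)}{\Gamma(d)\Gamma(d+1-\theta)}\prod_m\frac{\Gamma(\theta)\Gamma(l_m+\theta)}{\Gamma(m\theta)^2\Gamma(l_m+1)} .$$

By Stirling's formula, $N^{p+q}\chi_\kappa^2/H_\kappa H'_\kappa$ converges, locally uniformly on $a_q,b_p>0$, to

$$\theta^{pq}c_{pq}\,\frac{\Delta(a)^{2\theta}\Delta(b)^{2/\theta}\prod a_m^{\theta-1}\prod b_j^{1/\theta-1}}{\prod_{j,m}(a_m+\theta b_j)^2}.$$

This is the density of $\widetilde M$. Changing variables and multiplying by $\phi_\omega(0)^\nu$ gives (13).

Next we compute the form factor. Since $p=\theta q$, the powers of $\zeta+\xi_i$ cancel in (9). So $\Phi_\omega(\zeta)=\Psi(\zeta u,\zeta v)$, where we now *define*

$$\Psi(u,v)=\Big\langle\prod_i\frac{\prod_j(u_j+\xi_i)}{\prod_m(v_m+\xi_i)^\theta}\Big\rangle \tag{24}$$

and must prove (14). On the domain $\max|u_j|<\min\mathrm{Re}\,v_m$ the product is analytic and bounded by 1. The finite-$N$ averages therefore converge there with all their derivatives.

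As in the derivation of the Kaneko equations and their deformations [17], take this product as $O$ in (21), with $w=u_j$. Use $\partial_{u_j}O=g(u_j)O$, $\partial_{v_m}O=-\theta g(v_m)O$ and

$$\sum_i\frac{\xi_i}{(w+\xi_i)(w'+\xi_i)}=\frac{wg(w)-w'g(w')}{w-w'} .$$

After multiplying by $u_j/\theta$ and letting $N\to\infty$, we find

$$\big[X_j(X_j+\nu)-u_j\big]\Psi=\frac{u_j}{\theta}\sum_m\frac{(\theta X_j+X'_m)\Psi}{u_j-v_m}. \tag{25}$$

A solution of (25) that is symmetric in each set of variables and analytic at $u=0$ is determined by its value at $u=0$. Indeed, the lowest homogeneous term in $u$ of the difference of two solutions is annihilated by $\sum_jX_j(X_j+\nu)$, since all other terms raise the degree. This operator is triangular on symmetric monomials, with eigenvalues

$$\sum_j\mu_j(\mu_j+\nu)+\theta^{-1}\sum_{j<l}(\mu_j-\mu_l).$$

These are positive for $\mu\ne\emptyset$, because $\nu>-1$.

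To find $\Psi(0,v)$ we use two known properties of the Dixon–Anderson Markov kernel from $N$ to $N-1$ points. It maps the law of $1/\lambda$ to the corresponding law for $N-1$ points with the same $\alpha$ [18, Sec. 8]. Also, the average of $B_{N-1}(x,\cdot)$ against the kernel started at $y$ is $B_N((x,0),y)$ [14, 18]. Iterating down to $q$ points gives

$$\frac{K_{\theta\nu+p}(v)}{K_{\theta\nu+p}(0)}=\big\langle B_N((-\theta^2v,0,\dots,0),1/\lambda)\big\rangle_N=\Big\langle\sum_\mu\frac{(\theta N)^{|\mu|}}{[\theta N]_\mu}P_\mu(-v)Q_\mu(1/\xi)\Big\rangle_N .$$

Only $\mu$ with at most $q$ rows occur. So the ratio in the last sum tends to 1, and is at most $2^{|\mu|}$ for $N\ge2q$. Almost surely $1/\xi$ converges in $\ell^1$, and by (6) the sum tends to $\prod_{i,m}(1+v_m/\xi_i)^{-\theta}$ for small $v$. The sum is bounded by 1 for $\mathrm{Re}\,v_m\ge0$ [13], so Vitali's theorem extends the convergence to $\mathrm{Re}\,v_m>0$. Bounded convergence now gives

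$$\Psi(0,v)=K_{\theta\nu+p}(v)/K_{\theta\nu+p}(0). \tag{26}$$

It remains to show that the right side of (14) satisfies (25) and (26). Its form is suggested by the Hua–Kadell integral and by the shift operators of deformed Calogero–Moser systems [19]; we verify it directly. We need the relations

$$X_j(X_j+\nu)A=u_jA,\qquad X_m'(X_m'-\eta)K_\eta=\theta^2v_mK_\eta,\qquad\prod_m(\eta-Y'_m)K_\eta=K_{\eta+1}. \tag{27}$$

The first is the confluent form of Kaneko's system [17].

For the other two, let $e(x,y)$ be the Dunkl kernel [13]. Its symmetrization is $B_q$, and $T_m^xe=y_me$, $T_m^ye=x_me$. For positive $v$ and $y$, the function $e(-v,y)$ and its derivatives are bounded by polynomials times $\exp(-\min_m v_m\sum_l y_l)$. Let $I[h]$ be the integral in (12) with $B_q$ replaced by $e(-\theta^2v,y)h(y)$, where $h$ is a Laurent polynomial. Then $I[1]=K_\eta$, $T_m'I[h]=-\theta^2I[y_mh]$ and $\sigma'_{ml}I[h]=I[\sigma_{ml}h]$. Skew-symmetry of $T_m$ gives

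$$X'_mI[h]=-I\big[T_m(y_mh)+\big(y_m^{-1}-\eta-1-\theta(q-1)\big)h\big].$$

For $h_m=\prod_{l>m}y_l^{-1}$ one has $T_m(y_mh_m)=(1+\theta(q-1))h_m+\theta\sum_{l>m}\sigma_{ml}h_m$. Consequently $(\eta-Y_m')I[h_m]=I[h_{m-1}]$. Iteration gives the third relation in (27). Applying $X'_q$ to the case $m=q$, and using symmetry, gives the second.

We also need three identities for the operators (11). Let $\tau$ be the cyclic permutation with $\tau x_{j+1}=x_j\tau$ and $\tau x_1=x_n\tau$, and put $Y_{n+1}=Y_1+1$. For symmetric $f$, write $f_z=\prod_{j=2}^n(Y_j-z)f$. Then

$$Y_j\,x_n\tau=x_n\tau\,Y_{j+1}, \tag{28}$$

$$\prod_{j<n}(Y_j-z-k)f=\tau f_z, \tag{29}$$

$$\prod_{j\le n}(Y_j-z)f-\prod_{j\le n}(Y_j-z-k)f=k\sum_{l\le n}\sigma_{1l}f_z . \tag{30}$$

Equation (28) follows from $[T_j,x_n]=-k\sigma_{jn}$ for $j<n$ and $[T_n,x_n]=1+k\sum_{l<n}\sigma_{ln}$. For (29), apply the factors on each side in increasing order of $j$. Each $Y_j$ then acts on a function symmetric in $x_j,\dots,x_n$ and may be replaced by $X_j+k(n-j)$, after which the two sides agree. In (30) the first product is $(Y_1-z)f_z$. By (29) the second is $\tau(X_1-z-k)f_z$, and since it is symmetric, $\tau$ may be dropped. Subtraction gives (30). These identities are polynomial in $z$, so $z$ may be an operator in other variables.

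Now put $K=K_{\theta\nu}$ and

$$D_{jm}=\theta Y_j-Y_m'+\theta\nu,\qquad V=\prod_{j,m}D_{jm}\,AK,\qquad U=\prod_{(j,m)\ne(1,1)}D_{jm}\,AK .$$

The function $V$ is symmetric in $u$ and in $v$. The $Y_j$ preserve the degree in $u$, and $\theta Y_j1=p-j$. So the third relation in (27), used $p$ times, gives $V(0,v)=K_{\theta\nu+p}(v)$.

Since $Y_p=X_p$ and $Y_q'=X_q'$, the first two relations in (27) give

$$D_{pq}(\theta X_p+X_q')AK=\theta^2(u_p-v_q)AK. \tag{31}$$

Let $D^\circ$ be the product of all $D_{jm}$ except $D_{pq}$. By (28) and then (29),

$$\begin{aligned}D^\circ u_pAK&=u_p\tau\Big(\prod_{j>1}\prod_mD_{jm}\Big)\prod_{m<q}(D_{1m}+\theta)AK=u_p\tau\tau'U,\\ D^\circ v_qAK&=v_q\tau'\Big(\prod_j\prod_{m>1}D_{jm}\Big)\prod_{j<p}(D_{j1}-1)AK=v_q\tau\tau'U.\end{aligned}$$

Applying $(\tau\tau')^{-1}D^\circ$ to (31) therefore yields

$$(\theta X_1+X_1')V=\theta^2(u_1-v_1)U. \tag{32}$$

On the other hand, (27), (28) and (30), the last in the variables $v$, give

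$$X_p(X_p+\nu)V=u_p\tau\Big(\prod_{j>1}\prod_mD_{jm}\Big)\prod_m(D_{1m}+\theta)AK=u_p\tau\Big(V+\theta\sum_m\sigma'_{1m}U\Big).$$

Apply $\tau^{-1}$ and eliminate $U$ by (32). The result is (25) for $V$ with $j=1$, and by symmetry for every $j$. Uniqueness and (26) now prove (14).

The last step is to pass from resolvents to densities. The second relation in (27) expresses each $\partial_m^2K$ through $K$ and its first derivatives. The coefficients are rational, with poles only at $v_m=0$ and $v_m=v_l$. By induction on the order, every derivative of $K$ is a combination, with such coefficients, of the $2^q$ derivatives in which no variable is repeated. Along the ray $\zeta v$, with distinct $v_m$, these $2^q$ functions solve a linear differential system whose only finite singularity is $\zeta=0$. Since $A$ is entire, (14) gives the stated continuation of $\Phi_\omega$.

The map $\zeta\mapsto\hat r_\zeta\in L^2(\Lambda)$ is analytic off $(-\infty,0]$. At a positive $\zeta$ its Taylor coefficients agree almost everywhere with those of $-\Phi_\omega'$. Continuing along a chain of discs shows that $\hat r_\zeta=-\Phi'_\omega(\zeta)$ almost everywhere, for each $\zeta$ in the cut plane.

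For continuous $f$ of compact support in $(0,\infty)$, the Poisson integrals

$$f_\epsilon=\frac1{2\pi i}\int f(y)\,(r_{-y-i\epsilon}-r_{-y+i\epsilon})\,dy$$

tend to $f$ in $\mathcal B$. Hence $\hat f_\epsilon=\pi^{-1}\int f(y)\,\mathrm{Im}\,\Phi'_\omega(-y+i\epsilon)\,dy$ tends to $\hat f$ in $L^2(\Lambda)$. It also tends pointwise to $\int fF\,dy$. This completes the proof of Theorem 2.

As an application we return to arbitrary $\beta>0$ and $\alpha>-2/\beta$, and consider the conductance of the model, $G=\sum_i\mathcal T_i$ with $\mathcal T_i=1/(1+x_i^2)$. We have $G=\zeta g(\zeta)$ with $\zeta=(\pi\rho_0/2)^2$, and the arguments of the Jack polynomial in (19) are the reflection eigenvalues $1-\mathcal T_i$. By Theorem 1 the limiting covariance of $G$ at separation $\delta u\neq0$ is

$$F_G(\delta u)=\int\Lambda(d\omega)\,e^{-tE}\,[\zeta\Phi_\omega'(\zeta)]^2 . \tag{33}$$

The region $E>\frac12$ contributes at most $C(1+\zeta)^2e^{-t/2}$. For $E\le\frac12$ we have $\phi_\omega(0)^\nu=1+O(E)$, and $\phi_\omega'/\phi_\omega=E+O(E^2)$ on $[0,1]$. Hence $-\zeta\Phi'_\omega/E\to\langle\sum\mathcal T_i(1-\mathcal T_i)\rangle$ as $E\to0$. Dominated convergence, justified by (23), gives for every fixed $\rho_0$

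$$F_G(\delta u)\sim\frac{2}{\beta t^2}\Big\langle\sum_i\mathcal T_i(1-\mathcal T_i)\Big\rangle^2,\qquad\delta u\to\infty. \tag{34}$$

The $\delta u^{-4}$ tail thus persists outside the metallic regime, and its amplitude is set by the mean shot-noise power.

Equation (33) also yields a proof of the hydrodynamic formula of Ref. 5. Take $O=\tanh(\sqrt w\,g-1)$ in (21). Using $-wg'\le g$, the bound (22) and Fatou's lemma, we get

$$\big\langle(wg^2-1)\tanh(\sqrt w\,g-1)\big\rangle\le Cw^{-1/2}.$$

So $\sqrt w\,g(w)\to1$ in probability as $w\to\infty$. For $\omega=s\omega_0/\sqrt\zeta$, where $\omega_0$ has $E=1$, it follows that $\Phi_\omega(y\zeta)\to e^{-s\sqrt y}$ for $y>0$ as $\zeta\to\infty$. By Vitali's theorem, $\zeta\Phi'_\omega(\zeta)\to-se^{-s}/2$. By (22) and (23), $|\zeta\Phi_\omega'|\le Cs$. Let $\rho_0\to\infty$ with $\delta u/\mathcal E_c\neq0$ fixed, where $\mathcal E_c^2=\gamma/\rho_0$. Since $t/\sqrt\zeta=\pi\delta u^2/\mathcal E_c^2$, dominated convergence gives

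$$F_G\to\frac1{4\theta}\int_0^\infty s\,e^{-(2+\pi\delta u^2/\mathcal E_c^2)s}\,ds=\frac1{8\beta}\Big(1+\frac{\pi\,\delta u^2}{2\,\mathcal E_c^2}\Big)^{-2}. \tag{35}$$

To summarize, the unitary formula (4) is one member of a family that covers all $\beta>0$. For irrational $\beta$ the result is an integral over infinitely many quasiparticle variables, with form factors given by equilibrium averages. For rational $\beta$, including the orthogonal and symplectic classes, the integral is finite-dimensional and the form factors are explicit. Our theorems concern the model (1)–(2); we have not addressed its derivation from a microscopic Hamiltonian.
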